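# Hidden Convexity and Globally Optimal Policy Gradient for PID Control of Processes with Dead Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that policy gradient finds the globally optimal proportional-integral-derivative (PID) controller for the standard models of process control: any number of first-order lags in series with a dead time. The objective is the integral squared error after a load step, with an optional quadratic penalty on the gains. This problem is nonconvex. We show that it is strictly convex in the integral and derivative gains, and that the minimum over these two gains is strictly convex in the proportional gain. Hence there is exactly one stationary point, and a model-free gradient method converges to it linearly from every stabilizing policy. For PI control, the stabilizing set and the cost are convex for every all-pole plant with dead time, stable or not. Finally, we construct an all-pole plant with arbitrarily bad local minima under PID control. It shows that the PID theorem needs a hypothesis on the poles, and it disproves a recently claimed gradient dominance theorem for general plants.

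## 1 Introduction

Policy gradient (PG) methods solve the linear quadratic regulator (LQR) globally because the LQR cost is gradient dominated [9]. That property relies on full state feedback. With output feedback, the stabilizing set can be disconnected and the general guarantees concern only stationary points [7, 8].

PID control is the most widely used form of output feedback. Sharma, Suttle and Sivaranjani [16] proposed tuning it by PG, derived the gradients, and asserted gradient dominance for every linear plant [16, Theorem 4.1]. Their equation (97), however, recovers the full state-feedback gradient from only three directional derivatives, and we show that the assertion is false. Their underlying question remains: on the plants for which PID control is actually used, does local search find the best controller?

We answer this question for the classical integral squared error (ISE) criterion in continuous time. Our contributions are as follows.

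- **Hidden convexity of PID tuning.** For real stable or integrating poles and arbitrary dead time, optimal PID tuning consists of two nested strictly convex problems (Theorem 4.4). There is no upper bound on the plant order and no restriction on the ratios of the time constants. Gradient dominance and global linear convergence follow (Theorem 4.5).
- **Convexity of PI tuning.** For arbitrary poles and dead time, the PI problem is convex in the gains themselves (Theorem 4.1). For first-order plants with dead time, this includes the linear quadratic cost with control energy (Corollary 4.2).
- **A counterexample.** PID tuning has arbitrarily bad local minima on some all-pole plants of order 19. The example transfers to the discrete-time formulation of [16] (Theorem 5.1).

### 1.1 Related Work

**Policy gradient methods.** Global optimality results are available for state feedback [9], state feedback with integral action [11], and full-order dynamic controllers [18]. They apply to PID control when it coincides with state feedback, as for a delay-free second-order plant. Our two-rollout gradient is that of iterative feedback tuning [14]. Convergence conditions for such schemes, expressed relative to an ideal controller, were studied in [4].

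**Optimization in PID control.** Tuning by the ISE goes back at least to Hazebroek and van der Waerden [12], and standard tuning rules were obtained by minimizing it numerically [20]. Polyak and Khlebnikov [15] give a gradient method for a quadratic criterion. Zhu, Zhao and Guo [19] reach approximate global optima by adding random search to local steps. We know of no earlier proof that the ISE has a unique stationary point for plants of arbitrary order, or even for all first-order plants with dead time.

**Geometry of stabilizing gains.** For fixed proportional gain, the stabilizing set is a union of convex polygons [1, 6, 17]. Henrion and Šebek [13] give a Bézoutian test for convexity of a planar stability region, which is the closest precedent for the set convexity in Theorem 4.1. These results do not address the cost. Our starting point, Proposition 2.1, combines the Hermite–Biehler theorem [10] with a classical quadrature formula of de Branges type [5].

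## 2 Problem Formulation

Consider a plant with control $u$, load disturbance $w$ and output $y$, whose Laplace transforms satisfy

$$\hat y=\frac{\hat u+\hat w}{D(s)},\qquad D(s)=e^{Ls}D_0(s).\tag{1}$$

Here $L\ge0$ is the dead time and $D_0$ is a monic real polynomial of degree $n\ge1$. A nonzero plant gain can be absorbed by rescaling. Throughout, $L>0$ or $n\ge2$, and we write $d=D(0)$.

The policy with parameters $K=(K_P,K_I,K_D)$ is $u=-K_Py-K_I\int y-K_D\,dy/dt$. Its characteristic function is

$$p_K(s)=sD(s)+K_Ds^2+K_Ps+K_I .$$

The stabilizing set $\mathcal K$ consists of those $K$ for which $p_K$ has no zero with $\operatorname{Re}s\ge0$. When $n=1$ the loop is of neutral type, and we also impose the usual condition $|K_D|<1$. Let $\mathcal K_{PI}=\mathcal K\cap\{K_D=0\}$.

A unit load step gives $\hat y=1/p_K$. Define

$$J(K)=\int_0^\infty y^2\,dt=\frac1{2\pi}\int_{\mathbb R}\frac{d\omega}{|p_K(i\omega)|^2},\qquad J_1(K)=\frac1{2\pi}\int_{\mathbb R}\frac{\omega^2\,d\omega}{|p_K(i\omega)|^2}.\tag{2}$$

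Thus $J$ is the ISE, and $J_1$ is the output variance under a white-noise load. For weights $r_P,r_I,r_D\ge0$, our problem is

$$\underset{K\in\mathcal K}{\text{minimize}}\quad V(K)=J(K)+r_PK_P^2+r_IK_I^2+r_DK_D^2.\tag{3}$$

The weights may all be zero. Positive weights discourage amplification of sensor noise.

Without dead time, the cost is a finite sum of positive terms. All proofs are in the appendix.

**Proposition 2.1.** *Let $L=0$ and $N=\lfloor n/2\rfloor$, and write $p_K(i\omega)=h(\omega^2)+i\omega g(\omega^2)$ with real polynomials $h,g$. Then $K\in\mathcal K$ if and only if $g(0)>0$, $K_I>0$, the polynomial $g$ has simple zeros $0<b_1<\dots<b_N$, and $(-1)^jh(b_j)>0$ for all $j$. In that case*

$$J=\sum_{j=0}^NT_j,\qquad J_1=\sum_{j=1}^Nb_jT_j,\qquad T_0=\frac1{2K_Ig(0)},\quad T_j=\frac1{2b_jg'(b_j)h(b_j)}.\tag{4}$$

Note that $g(\omega^2)=K_P+\operatorname{Re}D(i\omega)$. The nodes $b_j$ therefore depend on $K_P$ alone, while $h$ is affine in $(K_I,K_D)$.

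## 3 Algorithm

**PID gradient expressions.** Two rollouts determine the gradient without a model.

**Proposition 3.1** (cf. [14]). *Let $K\in\mathcal K$. Let $y$ be the response to a unit load step, and let $\tilde y$ be the response to the load $w=y$. With inner products in $L^2(0,\infty)$,*

$$\partial_{K_P}J=-2\langle y,\tilde y\rangle,\qquad \partial_{K_I}J=-2\langle y,\textstyle\int\tilde y\rangle,\qquad \partial_{K_D}J=-2\langle y,d\tilde y/dt\rangle.\tag{5}$$

**Algorithm 1** (model-free PG)

1. **Input:** a stabilizing policy $K^0$ and a stepsize $\eta$.
2. **For** $t=0,1,2,\dots$, do steps 3–5.
3. Record $y$ and $\tilde y$ under $K^t$.
4. Compute $\nabla V(K^t)$ from (3) and (5).
5. Set $K^{t+1}=K^t-\eta\nabla V(K^t)$.

The PI version keeps $K_D=0$. We analyze exact rollouts, since our subject is the optimization landscape.

## 4 Convergence Analysis

We first treat PI control, where every term of (4) is convex. For PID control the individual terms are not convex, and we use the optimality conditions in $(K_I,K_D)$ to control their total negative curvature. The estimates do not depend on the plant order, which allows us to obtain dead time as a limit of lags.

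### 4.1 Convexity for PI

**Theorem 4.1.** *For every plant (1), the set $\mathcal K_{PI}$ is convex, and the functions*

$$J-\frac1{2K_I(K_P+d)}\qquad\text{and}\qquad J_1$$

*are convex on it. In particular, the Hessian of $J$ in $(K_P,K_I)$ is positive definite.*

Intersections, suprema and averages preserve convexity. Simultaneous PI stabilization of any family of plants (1), and minimization of the worst-case or average ISE over that family, are therefore convex problems.

**Corollary 4.2.** *Let $D(s)=(s+\lambda)e^{Ls}$ with $\lambda\in\mathbb R$ and $L>0$. For each $\varrho\ge0$, the load-step cost $\int_0^\infty\big(y^2+\varrho\,(u-u(\infty))^2\big)dt$ is strictly convex on $\mathcal K_{PI}$. The ISE of the tracking error after a reference step is also convex.*

### 4.2 Global optimality for PID

**Assumption 4.3.** $D_0(s)=\prod_{k=1}^n(s+\lambda_k)$ with all $\lambda_k\ge0$, the set $\mathcal K$ is nonempty, and either $L>0$ or $n\ge4$.

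This covers the usual first-order, second-order, integrating and multiple-lag models with dead time [3]. The last condition excludes only low-order plants whose closed-loop poles can all be made arbitrarily fast or whose stabilizing gains are otherwise unbounded.

Problem (3) is nonconvex on this class. For $D=(s+1)^4$, the points $(-1,0,-4)$ and $(4,20,20)$ lie in the closure of $\mathcal K$, but their midpoint does not. The following is our main result.

**Theorem 4.4.** *Under Assumption 4.3, the following hold.*

1. *Every nonempty slice of $\mathcal K$ with $K_P$ fixed is convex. On it, $V$ has a positive definite Hessian and a unique minimizer.*
2. *The values of $K_P$ with a nonempty slice form an open interval. On this interval, $\bar V(K_P)=\min_{K_I,K_D}V(K)$ is smooth and*
$$\bar V''(K_P)\ \ge\ \frac{5}{12\,K_I\,(K_P+d)^3}\ >\ 0,\tag{6}$$
*where $K_I$ is taken at the slice minimizer.*
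3. *$V$ has exactly one stationary point $K^*$ in $\mathcal K$. It is the global minimizer, and $\nabla^2V(K^*)\succ0$.*

**Theorem 4.5.** *Let Assumption 4.3 hold and let $K^0\in\mathcal K$. There are a compact set $\mathcal C\subset\mathcal K$ containing $K^0$ and constants $\mu,\eta_0>0$ such that*

$$V(K)-V(K^*)\le\mu\|\nabla V(K)\|^2\qquad\text{for all }K\in\mathcal C.$$

*For $0<\eta\le\eta_0$, the iterates of Algorithm 1 remain in $\mathcal C$ and satisfy*

$$V(K^t)-V(K^*)\le\Big(1-\frac{\eta}{2\mu}\Big)^t\big(V(K^0)-V(K^*)\big).$$

*The same holds for the PI version on any plant (1), provided $V$ has a minimizer on $\mathcal K_{PI}$.*

In particular, every policy tried during learning is stabilizing. The constants depend on the plant, the weights and $K^0$.

## 5 A Counterexample

In contrast to Theorem 4.1, Theorem 4.4 does not extend to arbitrary poles.

**Theorem 5.1.** *For every $M>0$, there is a plant (1) with $L=0$ and $n=19$ for which $\mathcal K$ is disconnected and $J$ has a local minimum of value greater than $M\inf_{\mathcal K}J$. The same conclusion holds for a minimal discrete-time plant of order 19 with the PID policy and cost of [16], taking $\mathbb E[x_0x_0^T]=I$ and any fixed positive cost weights.*

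Theorem 4.1 of [16] would make every stationary point globally optimal, so it cannot hold as stated.

## 6 Conclusion

On lag plants with dead time, the PID policy that minimizes the load-step ISE is unique, and PG reaches it from any stabilizing policy. For PI control, the same criterion is convex on all plants without zeros. Three extensions of the PID theorem remain open: a closed-loop control energy term in place of the gain penalty, a derivative filter, and discrete time.

## A Appendix

All arguments for $L=0$ apply to any polynomial $D$ with positive leading coefficient.

### A.1 Proofs and Additional Details for Section 2

**Proof of Proposition 2.1.** By the Hermite–Biehler theorem [10], $p=p_K$ is Hurwitz exactly when $h(0),g(0)>0$ and $h,g$ have their full number of zeros, all positive, simple and interlacing, starting with a zero of $h$. This is the stated sign condition.

For (4), use

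$$\frac1{p(s)p(-s)}=\frac1{2s\,g(-s^2)}\Big(\frac1{p(-s)}-\frac1{p(s)}\Big)$$

and move the line of integration slightly to the right. The second term integrates to zero, by closing the contour to the right. For the first term, close it to the left. The residue is $T_0$ at $0$ and $T_j/2$ at each of $\pm i\sqrt{b_j}$. Multiplying the integrand by $-s^2$ gives the formula for $J_1$. ∎

The same sign conditions give, with $b_0=0$,

$$\frac hg=A_0-A_1x+\sum_{j=1}^N\frac{w_j}{x-b_j},\qquad \frac h{xg}=-A_1+\sum_{j=0}^N\frac{\tilde w_j}{x-b_j},\qquad A_1\ge0,\ \ w_j,\tilde w_j>0.\tag{7}$$

Let $\mathcal I$ be the set of $K_P$ for which $g(0)>0$ and $g$ has $N$ simple positive zeros. It is an interval, because it is defined by the signs of $g$ at $0$ and at the zeros of $g'$, which do not depend on $K_P$.

To treat dead time, put $D^{(m)}=(1+Ls/m)^mD_0$. A superscript $(m)$ marks the objects associated with this plant.

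**Lemma A.1.** *(a) $\mathcal K$ is open. Each compact subset of $\mathcal K$ lies in $\mathcal K^{(m)}$ for large $m$, and on it $J^{(m)}\to J$ and $J_1^{(m)}\to J_1$ uniformly, with all derivatives.*

*(b) If $K_m\in\mathcal K^{(m)}$, $K_m\to K$ and $J^{(m)}(K_m)$ is bounded, then $p_K$ has no zero with $\operatorname{Re}s\ge0$. The same holds for limits of sequences in $\mathcal K$ with $J$ bounded.*

*Proof.* On $\operatorname{Re}s\ge0$, both $|D|$ and $|D^{(m)}|$ are at least $|D_0|$. So the first term of the characteristic function dominates for large $|s|$; when $n=1$ this uses $|K_D|<1$. On bounded sets, $D^{(m)}\to D$ uniformly. Hence, near any point of $\mathcal K$ and for large $m$, both $|p_K|$ and $|p_K^{(m)}|$ exceed a constant multiple of $(1+|s|)^2$ on this half-plane. Dominated convergence gives (a).

In (b), Hurwitz's theorem excludes zeros in the open half-plane, and Fatou's lemma applied to (2) excludes zeros on the imaginary axis. ∎

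### A.2 Proofs for Section 3

**Proof of Proposition 3.1.** The closed-loop map from $w$ to $y$ is $s/p_K$, so $\tilde y$ has transform $s/p_K^2$. The derivatives of $1/p_K$ in $K_P,K_I,K_D$ are $-s/p_K^2$, $-1/p_K^2$ and $-s^2/p_K^2$. The bound in the proof of Lemma A.1 justifies differentiating in $L^2$. ∎

### A.3 Proofs and Additional Details for Section 4

Both main theorems use the following bound on the second variation of one term of (4).

**Lemma A.2.** *Let $L=0$, $K\in\mathcal K$ and $b=b_j$ with $j\ge1$. Let $f$ be $h$ or $h/x$, let $e,\beta\in\mathbb R$, and let $\ell$ be smooth near $b$. Let $b(t)$ be the zero of $g+t\beta$ near $b$, and put*

$$U(t)=\frac1{2\,b(t)^e\,g'(b(t))\,(f+t\ell)(b(t))},\qquad \upsilon=-\frac{\beta}{bg'(b)},\qquad S_j=\sum_{k\ge1,\,k\ne j}\frac{b^2}{(b-b_k)^2}.$$

*Then*

$$\frac{U''(0)}{2U(0)}\ \ge\ \Big(\frac e2+2S_j\Big)\upsilon^2+\frac{\beta\ell'(b)}{g'(b)f(b)}.$$

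*Proof.* Write $g=(x-b)\tilde g$, $S=S_j$, $\sigma=\sum_{k\ge1,k\ne j}b/(b-b_k)$ and $b(t)=b(1+\epsilon)$. All expansions are modulo $O(t^3)$. We have $\tilde g(b(t))/\tilde g(b)=1+\sigma\epsilon+\frac12(\sigma^2-S)\epsilon^2$. The equation $g(b(t))=-t\beta$ then gives

$$\frac{b(t)}b=1+\upsilon t-\sigma\upsilon^2t^2,\qquad \frac{g'(b(t))}{g'(b)}=1+2\sigma\upsilon t-\tfrac12(\sigma^2+3S)\upsilon^2t^2.$$

By (7), $f/g=w/(x-b)+F$ with $w>0$ and $F'(b)\le0$. Thus $(f+t\ell)(b(t))=w\tilde g(b(t))+t(\ell-\beta F)(b(t))$. For some real $\nu$, it follows that

$$\frac{(f+t\ell)(b(t))}{f(b)}=1+\nu t-\Big(\tfrac12(\sigma^2+S)\upsilon^2+\Gamma\Big)t^2,\qquad \Gamma=\frac{\beta\ell'(b)-\beta^2F'(b)}{g'(b)f(b)}.$$

Adding the logarithms of these three factors and exponentiating gives

$$\frac{U''(0)}{2U(0)}=\tfrac12\big(\nu+(2\sigma+e)\upsilon\big)^2+\tfrac12\nu^2+\Big(3\sigma^2+e\sigma+\frac e2+2S\Big)\upsilon^2+\Gamma.$$

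The first two terms sum to at least $(\sigma+e/2)^2\upsilon^2$, and $(\sigma+e/2)^2+3\sigma^2+e\sigma=(2\sigma+e/2)^2\ge0$. Since $g'(b)f(b)>0$ and $F'(b)\le0$, the claim follows. ∎

#### A.3.1 Proofs in Subsection 4.1

**Proof of Theorem 4.1.** First let $L=0$, and suppose that $\mathcal K_{PI}$ is nonempty. At a stabilizing $K$, (7) shows that all zeros of $h+ig$ lie in the open upper half-plane. By the Gauss–Lucas theorem, so do those of $h'+ig'$. The imaginary part of its logarithmic derivative is therefore nonnegative on $\mathbb R$, that is, $h'g''-h''g'\ge0$. This polynomial does not depend on $(K_P,K_I)$.

On $\mathcal I$ we have $db_j/dK_P=-1/g'(b_j)$ and $(-1)^jg'(b_j)>0$. Hence

$$\frac{d^2}{dK_P^2}(-1)^jh(b_j)=\frac{h''g'-h'g''}{|g'|^3}(b_j)\le0.$$

Since $K_I$ enters additively, each $(-1)^jh(b_j)$ is concave on $\mathcal I\times\mathbb R$. Proposition 2.1 shows that $\mathcal K_{PI}$ is convex. Lemma A.2 with $f=h$, constant $\ell$, and $e=1$ or $e=0$ shows that $T_j$ and $b_jT_j$ are convex for $j\ge1$.

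Now let $L>0$. Two points of $\mathcal K_{PI}$ lie in $\mathcal K_{PI}^{(m)}$ for large $m$. So does the segment between them, and $J^{(m)}$ is uniformly bounded on it by convexity. By Lemma A.1, the segment lies in $\mathcal K_{PI}$ and convexity passes to the limit.

Finally, $K_I$ and $K_P+d$ are positive on $\mathcal K_{PI}$, so $1/(2K_I(K_P+d))$ has a positive definite Hessian. ∎

**Proof of Corollary 4.2.** Both $u-u(\infty)$ after a load step and the error after a reference step have transform $D/p_K$. Since $|D(i\omega)|^2=\lambda^2+\omega^2$, their squared norm is $\lambda^2J+J_1$. ∎

#### A.3.2 The Curvature Estimate for PID

In this subsection Assumption 4.3 holds, $L=0$, and $\kappa:=K_P\in\mathcal I$. At most two of the $\lambda_k$ vanish, because a Hurwitz polynomial $p_K$ has a positive $s^3$ coefficient.

A dot denotes $\omega\,d/d\omega$. A subscript $j$ on a function of $\omega$ denotes its value at $\omega_j=\sqrt{b_j}$. With $\theta_k=\arg(\lambda_k+i\omega)$, define

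$$R=|D(i\omega)|,\quad \varphi=\sum\theta_k,\quad P=\dot\varphi=\sum\sin\theta_k\cos\theta_k,\quad a=\frac{\dot R}R=\sum\sin^2\theta_k,$$

and let $G=g(\omega^2)=\kappa+R\cos\varphi$.

The function $R$ is strictly increasing, while $\varphi/\omega$, $P/\omega$ and $a/\omega^2$ are nonincreasing. Since $|\lambda_k+i\omega|\cos\theta_k=\lambda_k$, the product $PR$ is nondecreasing and at least $d\sum\sin\theta_k$. Moreover,

$$PR\ge\tfrac2\pi\,d\,\varphi,\qquad \varphi\le P+\tfrac\pi2a.\tag{8}$$

The first inequality uses $\sin\theta\ge2\theta/\pi$. For the second, $\frac\pi2\sin^2\theta+\sin\theta\cos\theta-\theta$ vanishes at $0$ and $\pi/2$, and it first increases and then decreases between them.

Put

$$c_0=\frac1{2(\kappa+d)},\qquad c_j=\frac1{2b_j|g'(b_j)|}=\frac1{|\dot G_j|},\qquad I_j=(-1)^{j-1}R_j\sin\varphi_j .$$

Then $I_j^2=R_j^2-\kappa^2$, so $|I_j|$ and $P_j|I_j|$ are nondecreasing in $j$. Since $\dot G_j$ has sign $(-1)^j$,

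$$1/c_j=P_jI_j+(-1)^{j-1}\kappa a_j.\tag{9}$$

**Lemma A.3.** *For $j\ge2$ we have $(j-1)\pi<\varphi_j<j\pi$, $I_j>0$ and $\omega_1/\omega_j\le1/(j-1)$. Also $\varphi_1<3\pi/2$ and $c_1\ge c_2\ge\dots\ge c_N$.*

*Proof.* By Rolle's theorem, $D'$ has only real nonpositive zeros, at most one of them at $0$. Its phase $\chi=\arg D'(i\omega)$ increases from $0$ or $\pi/2$, and $\chi/\omega$ is nonincreasing. With $\rho=\omega|D'(i\omega)|$, we have $\dot G=-\rho\sin\chi$.

The polynomial $g'$ has one zero between each pair of consecutive nodes and no others. Hence $(j-1)\pi<\chi_j<j\pi$ for all $j\ge1$, and $\omega_1/\omega_j\le\chi_1/\chi_j\le1/(j-1)$ for $j\ge2$.

The identity $i\omega D'/D=a+iP$, with the branch fixed as $\omega\to\infty$, gives $\chi<\varphi<\chi+\pi/2$. Suppose that $\varphi_j\ge j\pi$ for some $j\ge2$. Then $\varphi=j\pi$ at a point of $(\omega_{j-1},\omega_j]$. There $R>R_1\ge|\kappa|$, so $(-1)^jG>0$. This contradicts the sign of $G$ on that interval, and proves the claims about $\varphi_j$ and $I_j$.

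It remains to compare $c_j$ and $c_{j+1}$. Put $\psi=\chi-j\pi$. If $\psi_{j+1}>\pi/2$, then $(j+\frac12)\pi<\varphi_{j+1}<(j+1)\pi$, so $\kappa=-R_{j+1}\cos\varphi_{j+1}$ has sign $(-1)^j$. By (9),

$$1/c_j\le P_jI_j\le P_{j+1}I_{j+1}\le1/c_{j+1}.$$

Now suppose that $\psi_{j+1}\le\pi/2$. Let $q=|\dot G|=\rho|\sin\psi|$, and let $\omega_*\in(\omega_j,\omega_{j+1})$ be the point where $\psi=0$. Both $\rho$ and $\rho\dot\psi$ are increasing; for the latter, apply the monotonicity of $PR$ to $D'$. Let $\rho_*$ and $\gamma_*$ be their values at $\omega_*$.

Since $q_j<\rho_*$, we may assume that $q_{j+1}<\rho_*$. As $q$ increases on $[\omega_*,\omega_{j+1}]$, we then have $q<\rho_*$ throughout $[\omega_j,\omega_{j+1}]$. Put $\Xi(q)=\gamma_*\sqrt{1-q^2/\rho_*^2}$. Then

$$-\dot q\le\rho\dot\psi|\cos\psi|\le\Xi(q)\quad\text{on }(\omega_j,\omega_*),\qquad \dot q\ge\rho\dot\psi\cos\psi\ge\Xi(q)\quad\text{on }(\omega_*,\omega_{j+1}).$$

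On each of these intervals, $\int q\,d\log\omega=|G(\omega_*)|$. Therefore

$$\int_0^{q_j}\frac{q\,dq}{\Xi(q)}\le|G(\omega_*)|\le\int_0^{q_{j+1}}\frac{q\,dq}{\Xi(q)},$$

which gives $q_j\le q_{j+1}$. ∎

Now let $K\in\mathcal K$, and define $E=K_D\omega-K_I/\omega$. Then

$$H_j:=(-1)^jh(b_j)=\omega_j\big(I_j-(-1)^jE_j\big)>0,\qquad T_j=\frac{c_j}{H_j}.$$

We introduce the weights

$$y_j=\frac{c_jb_j}{H_j^2}=\frac{c_j}{(I_j-(-1)^jE_j)^2}\quad(1\le j\le N),\qquad y_{N+1}=0.$$

Since $E/\omega$ is increasing, Lemma A.3 gives, for even $j$,

$$E_j\le0\ \Rightarrow\ y_{j-1}\ge y_j,\qquad\qquad E_j\ge0\ \Rightarrow\ y_j\ge y_{j+1}.\tag{10}$$

A coefficient $c_j$ can be large when two nodes nearly coincide. The next lemma shows that their weights then nearly cancel. For odd $j\ge3$, put $s_j=1$ if $\kappa\le0$. If $\kappa>0$, put $\delta_j=\arccos(\kappa/R_j)$ and $s_j=\min\{1,2\sin\delta_j\}$.

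**Lemma A.4.** *For odd $j\ge3$:*

*(a) $s_jc_j/c_0\le(2+4/\pi)/(j-\frac12)$.*

*(b) If $E_j\ge0$, then $y_j-y_{j+1}\le s_jy_j$.*

*Proof.* (a) If $\kappa\le0$, then $|\kappa|<d\le R$. Lemma A.3, (8) and (9) give

$$\frac1{c_j}\ge P_{j-1}I_{j-1}\ge2(j-2)\sqrt{d^2-\kappa^2}\ge\frac{j-2}{c_0},$$

which suffices.

If $\kappa>0$, write $\delta=\delta_j$. Then $\varphi_j=j\pi-\delta$ and $I_j=\kappa\tan\delta=R_j\sin\delta$. By (8) and (9),

$$1/c_j\ge\kappa\varphi_j\min\{\tan\delta,2/\pi\},\qquad 1/c_j\ge\tfrac2\pi\,d\,\varphi_j\sin\delta.$$

Thus $s_jc_j\kappa\le2/\varphi_j$ and $s_jc_jd\le\pi/\varphi_j$. Adding these and using $\varphi_j\ge(j-\frac12)\pi$ proves (a).

(b) We may assume that $\kappa>0$ and $\delta<\pi/6$, since otherwise $s_j=1$. Then $\varphi_j>17\pi/6$ and $\varphi_1<\varphi_2=\pi+\arccos(\kappa/R_2)<7\pi/6$. Hence $\omega_1/\omega_j<7/17$. With the angles $\theta_k$ evaluated at $\omega_j$, we have for every $\omega$

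$$\frac{R(\omega)^2}{R_j^2}=\prod_k\Big(1+\Big(\frac{\omega^2}{\omega_j^2}-1\Big)\sin^2\theta_k\Big)\le\exp\Big(\Big(\frac{\omega^2}{\omega_j^2}-1\Big)a_j\Big).\tag{11}$$

Taking $\omega=\omega_1$ and using $R_1\ge\kappa$ gives $a_j\le1.21\log(1+\tan^2\delta)<0.35$.

Consider the band $\omega_j\le\omega\le e^{0.3\delta}\omega_j$. On it, $\omega^2/\omega_j^2\le1+0.71\delta<1.38$. Hence $a<1/2$, and (8) gives $P>8$. So $\varphi$ reaches the value $j\pi+1.4\delta$ within the band.

By (11), $R^2/\kappa^2\le(1+\tan^2\delta)^{1+0.86\delta}$ on the band. Since $\tan^2\delta<1/3$, the mean value theorem gives

$$\frac{R^2-\kappa^2}{I_j^2}\le(1+0.86\delta)\,(4/3)^{0.86\delta}\le e^{1.12\delta}<1.4^2.$$

Thus $R^2/\kappa^2<1+\tan^2(1.4\delta)$, so $G>0$ at the point where $\varphi=j\pi+1.4\delta$. But $G<0$ just to the right of $\omega_j$. Therefore $\omega_{j+1}$ exists and lies in the band, and

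$$P_{j+1}I_{j+1}^3\le e^{(0.3+1.68)\delta}P_jI_j^3.$$

Using (9) and $E_j,E_{j+1}\ge0$, we obtain

$$y_{j+1}\ge\frac1{P_{j+1}I_{j+1}^3}\ge\frac{e^{-2\delta}}{P_jI_j^3}\ge e^{-2\delta}y_j.$$

Finally, $1-e^{-2\delta}\le2\sin\delta$ on $[0,\pi/6]$. ∎

Define

$$z_j=\frac1{b_j},\quad z_{N+1}=0,\quad \Delta_j=z_j-z_{j+1},\quad Y_j=\sum_{k=1}^j(-1)^{k-1}y_k,\quad v_0=\frac{c_0}{K_I^2}.$$

Differentiating (4) and summing by parts gives

$$\partial_{K_D}J=-Y_N,\qquad \partial_{K_I}J=-v_0+\sum_{j=1}^NY_j\Delta_j.\tag{12}$$

**Lemma A.5.** *If $\partial_{K_I}V=\partial_{K_D}V=0$ at $K\in\mathcal K$, then $\sum_j|Y_j|\Delta_j\le2.22\,v_0$.*

*Proof.* By (12), $Y_N=2r_DK_D$ and $\sum Y_j\Delta_j\le v_0$. It therefore suffices to show that $\mathcal N:=\sum\max\{-Y_j,0\}\Delta_j$ is at most $0.61v_0$.

Let $l$ be the first even index with $E_l>0$. By (10), $Y_j\ge0$ for $j<l$. If there is no such $l$, then $\mathcal N=0$.

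Otherwise $K_D>K_Iz_l>0$, so $Y_N\ge0$. Now use $Y_j=Y_N+\sum_{k>j}(-1)^ky_k$. For odd $j>l$, (10) gives $Y_j\ge0$. For even $j\ge l$, Lemma A.4(b) gives $-Y_j\le\sum_{k>j,\ k\text{ odd}}s_ky_k$. Consequently,

$$\mathcal N\le\sum_{k>l,\ k\text{ odd}}s_ky_k(z_l-z_k).$$

For such $k$ we have $I_k\ge I_1>-E_1$. Together with $K_D>K_Iz_l$, this gives

$$I_k+E_k>E_k-E_1>K_I(\omega_k-\omega_1)\Big[(z_l-z_k)+\Big(z_k+\frac1{\omega_1\omega_k}\Big)\Big].$$

The arithmetic-geometric mean inequality and Lemma A.3 yield

$$\frac{(I_k+E_k)^2}{4K_I^2(z_l-z_k)}\ge\Big(1-\frac{\omega_1}{\omega_k}\Big)^2\Big(1+\frac{\omega_k}{\omega_1}\Big)\ge\frac{k(k-2)^2}{(k-1)^2}.$$

By Lemma A.4(a),

$$\frac{\mathcal N}{v_0}\le\Big(2+\frac4\pi\Big)\sum_{k\ge3,\ k\text{ odd}}\frac{(k-1)^2}{4k(k-2)^2(k-\frac12)}.$$

The first summand is $2/15$. The others are at most $0.3/(k(k-2))$, and these bounds sum to $1/20$. Finally, $(2+4/\pi)\cdot11/60<0.61$. ∎

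**Proposition A.6.** *If $\partial_{K_I}V=\partial_{K_D}V=0$ at $K\in\mathcal K$, then the second derivative of $J$ in any direction $(\beta,\alpha,\alpha')$ of $(K_P,K_I,K_D)$ satisfies*

$$J''\ge\frac{5\beta^2}{12K_I(K_P+d)^3}.$$

*Proof.* Put $A=\alpha/K_I$, $B=\beta/g(0)$, $t_j=T_j/T_0$ and $\Lambda_j=1+2S_j$. Direct differentiation gives $T_0''/(2T_0)=A^2+AB+B^2$. Lemma A.2 with $f=h/x$, $\ell=\alpha/x-\alpha'$ and $e=2$ gives

$$\frac{T_j''}{2T_j}\ge\Lambda_j\Big(\frac{c_j}{c_0}\Big)^2B^2-t_jAB.$$

Let $m_j=y_jz_j/(v_0\sqrt{\Lambda_j})$. Since $T_j^2=c_jy_jz_j$ and $T_0^2=c_0v_0$, we have $\Lambda_j(c_j/c_0)^2=t_j^4/m_j^2$. Summing over $j$,

$$\frac{J''}{2T_0}\ge A^2+(1-X)AB+(1+Z)B^2,\qquad X=\sum_{j\ge1}t_j^2,\quad Z=\sum_{j\ge1}\frac{t_j^5}{m_j^2}.\tag{13}$$

We next bound $\sum m_j$. For $j<N$, put $r=z_{j+1}/\Delta_j=b_j/(b_{j+1}-b_j)$. Both $\Lambda_j$ and $\Lambda_{j+1}$ are at least $1+2r^2$, so

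$$\frac{z_j}{\sqrt{\Lambda_j}}+\frac{z_{j+1}}{\sqrt{\Lambda_{j+1}}}\le\frac{1+2r}{\sqrt{1+2r^2}}\,\Delta_j\le\sqrt3\,\Delta_j.$$

Also $z_N/\sqrt{\Lambda_N}\le\Delta_N$, and $y_j\le|Y_{j-1}|+|Y_j|$ with $Y_0=0$. Lemma A.5 now gives $(\sum m_j)^2\le3\cdot2.22^2<15$.

By Hölder's inequality,

$$X\le Z^{2/5}\Big(\sum m_j^{4/3}\Big)^{3/5}\le Z^{2/5}\Big(\sum m_j\Big)^{4/5},$$

so $Z\ge X^{5/2}/15$. Put $\xi=\sqrt X$ and minimize the right side of (13) over $A$:

$$\frac{J''}{2T_0}\ge\frac{B^2}{60}\,(4\xi^5-15\xi^4+30\xi^2+45).$$

The polynomial in parentheses exceeds $45$ for $\xi\ge4$. It equals $\xi^2(\xi-\frac52)^2(4\xi+5)+45-\frac54\xi^2$, so it is at least $25$ for $0\le\xi\le4$. Hence $J''\ge\frac56T_0B^2$, which is the claim. ∎

#### A.3.3 Proofs in Subsection 4.2

We now allow $L\ge0$ under Assumption 4.3. For large $m$, Subsection A.3.2 applies to $D^{(m)}$.

**Lemma A.7.** *The set $\mathcal K$ is bounded and its slices with $K_P$ fixed are convex. The Hessian of $J$ in $(K_I,K_D)$ is positive definite on $\mathcal K$.*

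*Proof.* The coefficients $p_k$ of a Hurwitz polynomial with positive leading coefficient are positive. They satisfy $p_kp_{k+3}\le p_{k+1}p_{k+2}$, because all minors of its Hurwitz matrix are nonnegative [2]. For $p_K^{(m)}$, the coefficients $p_3,p_4,p_5$ do not depend on $K$ and have positive limits. The inequalities bound $p_2$, $p_1$ and $p_0$ in turn, uniformly in large $m$. Hence $\mathcal K$ is bounded.

For $L=0$, Proposition 2.1 shows that the slices are convex polygons. In the direction $(0,\alpha,\alpha')$,

$$J''=\sum_{j=0}^N\frac{2T_j(\alpha-\alpha'b_j)^2}{h(b_j)^2}\ge\frac{\alpha^2}{g(0)K_I^3}+\frac{(\alpha-\alpha'b_1)^2}{b_1|g'(b_1)|\,|h(b_1)|^3}.$$

For $L>0$, fix $K\in\mathcal K$ and apply this to $D^{(m)}$. The nodes $b_1^{(m)}$ are bounded above, because $\varphi_1^{(m)}<3\pi/2$ and the limiting phase is unbounded. They are bounded away from $0$, because $g^{(m)}$ converges locally uniformly and $g^{(m)}(0)=K_P+d>0$. So the lower bound is uniformly positive definite and passes to the limit. Convexity of the slices follows from Lemma A.1, as in the proof of Theorem 4.1. ∎

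When $n=1$, Lemma A.1(b) does not prevent a sublevel set from approaching $|K_D|=1$. The next lemma handles this boundary.

**Lemma A.8.** *Let $n=1$. For each $c$ there is $\varepsilon>0$ such that $K_D\,\partial_{K_D}V>0$ whenever $K\in\mathcal K$, $V(K)\le c$ and $|K_D|>1-\varepsilon$.*

*Proof.* If $K_D\le0$, then $E<0$, and (10) and (12) give $\partial_{K_D}J^{(m)}\le0$. Passing to the limit and using strict convexity in $K_D$, we get $\partial_{K_D}V<0$ whenever $K_D<0$.

Suppose the claim fails near $K_D=1$. By Lemma A.1, there is a bounded sequence of gains with $K_D\to1$, and a corresponding sequence $m\to\infty$, along which $J^{(m)}\le c+1$ and $\partial_{K_D}J^{(m)}\le1$. Pass to a subsequence along which the gains converge and each $\omega_j$ converges to some $\bar\omega_j$. By Lemma A.3, $(j-\frac32)\pi\le L\bar\omega_j\le j\pi$ for $j\ge2$.

For each fixed $j$, we have $\limsup1/c_j\le\bar\omega_j|D'(i\bar\omega_j)|$. Also $c_j=T_jH_j$ and $y_j=T_j^2b_j/c_j$ remain bounded.

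For even $j$, we have $H_j\le\omega_jR_j-K_D\omega_j^2+K_I$, whose limit is at most $\lambda_1^2/2+\lim K_I$. Since $|D'(i\omega)|=O(1+\omega)$, it follows that $\liminf y_j\ge\gamma$ for a constant $\gamma>0$ independent of even $j$. For large odd $j$, we have $y_j\le c_2/E_j^2$, so $\limsup y_j=O(j^{-2})$.

For a large even $M$, eventually $E_M>0$. Then (10) and (12) give

$$\partial_{K_D}J^{(m)}\ge\sum_{j<M}(-1)^jy_j.$$

The lower limit of the right side is at least $\gamma(M/2-1)-O(1)$. This exceeds $1$ for large $M$, a contradiction. ∎

For a given $c$, let $\mathcal C=\{K\in\mathcal K:V(K)\le c\}$. If $n=1$, intersect this set with $\{|K_D|\le1-\varepsilon/2\}$, where $\varepsilon$ comes from Lemma A.8 and may be decreased at will. By Lemmas A.1(b) and A.7, $\mathcal C$ is compact.

**Proof of Theorem 4.4.** Choose $\mathcal C$ to meet a given slice, and minimize $V$ on their intersection. By Lemma A.8, the added constraint on $K_D$ is inactive at the minimizer. So the minimizer is stationary in $(K_I,K_D)$. Lemma A.7 now gives part 1, and the implicit function theorem shows that $\bar V$ is smooth.

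Let $K$ be a slice minimizer. By Lemmas A.1(a) and A.7, the minimizers of $V^{(m)}$ with the same $K_P$ converge to $K$. Therefore the bound of Proposition A.6 holds at $K$. Together with Lemma A.7, it gives $\nabla^2V(K)\succ0$. It also gives (6), since $\bar V''$ is the minimum of $V''$ over directions with $\beta=1$.

Next we show that the domain of $\bar V$, which is open, is an interval. For $L=0$ we claim that it equals $\mathcal I$. Fix $\kappa\in\mathcal I$. It suffices to find $K_D$ with $I_j-(-1)^jK_D\omega_j>0$ for all $j$, and then to take $K_I>0$ small. If $I_1>0$, take $K_D=0$.

If $I_1\le0$, then $\varphi_1\ge\pi$ and $\kappa>d$. The last inequality is clear when $d=0$, and otherwise follows from $G\ge0$ at the frequency where $\varphi=\pi$. Now $R^2$ is a polynomial in $\omega^2$ with nonnegative coefficients and constant term $d^2<\kappa^2$. Hence $I_j^2/b_j$ is strictly increasing in $j$, and any $K_D$ slightly larger than $|I_1|/\omega_1$ works.

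For $L>0$, let $\kappa_0<\kappa_1$ belong to the domain. The convex functions $\bar V^{(m)}$ are bounded above on $[\kappa_0,\kappa_1]$ by a constant $c$. So is their limit $\bar V$, wherever it is defined. The corresponding slice minimizers all lie in one compact set $\mathcal C$. The domain is therefore both open and closed in $[\kappa_0,\kappa_1]$, which completes part 2.

Finally, a minimizer of $V$ on a nonempty $\mathcal C$ is a stationary point. Every stationary point is a slice minimizer at which $\bar V'=0$. Since $\bar V$ is strictly convex on an interval, there is only one such point, and it is globally optimal. ∎

**Proof of Theorem 4.5.** Take $c=V(K^0)$, and take $\varepsilon$ small enough that $K^0,K^*\in\mathcal C$. The ratio $(V-V(K^*))/\|\nabla V\|^2$ is bounded near $K^*$, because the Hessian there is positive definite. It is bounded on the rest of $\mathcal C$ by compactness and uniqueness of the stationary point. This gives $\mu$.

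For small $\eta$, every step from $\mathcal C$ stays in a fixed compact neighborhood of $\mathcal C$ inside $\mathcal K$, where the Hessian is bounded. The step therefore decreases $V$ by at least $\frac\eta2\|\nabla V\|^2$. If $n=1$, we also require every step to be shorter than $\varepsilon/2$, and Lemma A.8 then preserves $|K_D|\le1-\varepsilon/2$. So $\mathcal C$ is invariant, and gradient dominance gives the rate.

For PI control, a convex function with a nondegenerate minimizer has bounded sublevel sets. These are compact by Lemma A.1(b), and the same argument applies. ∎

### A.4 Proofs for Section 5

**Proof of Theorem 5.1.** Put $X=x-5$ and, for small $\varepsilon\ge0$, let

$$f_\varepsilon(x)=X^2(X^2-9)^2\big(X+\tfrac34\big)(X-1+\varepsilon)\big(X^2-\tfrac{15}4\big).$$

For $t\in\mathbb R$ and an affine function $\ell$, define

$$g=t+\prod_{j=1}^9(j-x),\qquad h=(10-2x)g-f_\varepsilon+\ell,\qquad p(s)=h(-s^2)+s\,g(-s^2).$$

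The polynomial $p$ is monic of degree 20. Let $D=(p(s)-p(0))/s$, evaluated at $(t,\ell)=(0,0)$. Then $(t,\ell)$ are affine coordinates on the space of PID gains for $D$.

At $(\varepsilon,t,\ell)=0$ we have $h(0)=3628800-3468000>0$. For small $t$, let $b_j(t)$ be the zero of $g$ near $j$. Near the origin, stability is equivalent to

$$(-1)^j(\ell-f_\varepsilon)(b_j(t))>0,\qquad j=1,\dots,9.\tag{14}$$

The conditions $j=1,3,4,7,9$ hold strictly at the origin, by inspection of the factors of $f_0$.

For $j=2,5,8$, we have $f_\varepsilon(b_j(t))=(\gamma_j+o(1))t^2$ as $(\varepsilon,t)\to0$. Using $|g'(5)|=576$ and $|g'(2)|=|g'(8)|=5040$, we find

$$0<\gamma_8=\frac{12757.5}{5040^2}<\gamma_2=\frac{15309}{5040^2}<\gamma:=6.5\cdot10^{-4}<\gamma_5=\frac{227.8125}{576^2}.$$

So the constant function $\ell=\gamma t^2$ satisfies these three conditions for small $t\ne0$. For the remaining index,

$$-f_\varepsilon(b_6(t))=(308+o(1))\big(\varepsilon-t/720+O(t^2)\big).\tag{15}$$

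Fix a sufficiently small $t_0>0$. The point $(-t_0,\gamma t_0^2)$ is stabilizing for all small $\varepsilon\ge0$, so its cost stays bounded as $\varepsilon\to0$. Let $\Omega_\varepsilon$ be the set of stabilizing points with $0\le t\le t_0$. For $\varepsilon>0$ it is nonempty, since it contains $(t,\gamma t^2)$ for small $t>0$.

At any point of $\Omega_\varepsilon$, the necessary conditions (14) give $\ell(b_2)>0$, $\ell(b_8)>0$ and $\ell(b_5)\le O(t^2)$. As $\ell$ is affine, this forces $t\neq0$ and $\ell=O(t^2)$. Then (15) forces $t=O(\varepsilon)$. So, for small $\varepsilon>0$, the set $\Omega_\varepsilon$ is open and closed in $\mathcal K$, and it shrinks to the origin as $\varepsilon\to0$.

On the boundary of $\Omega_\varepsilon$, and at the origin, $p$ has a nonzero imaginary zero. The frequency integral (2) is infinite at such points, and it is lower semicontinuous in $(\varepsilon,t,\ell)$. Hence $J$ attains its minimum over $\Omega_\varepsilon$ at an interior point, and this local minimum tends to infinity as $\varepsilon\to0$. This proves the first statement.

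For the second statement, take the controllable canonical realization $(A,B,C)$ of

$$\frac{(z+1)^{18}}{(z+1)^{19}\,D\big(\frac{z-1}{z+1}\big)}.$$

The denominator has leading coefficient $D(1)>0$, because $p$ is a monic limit of Hurwitz polynomials and so has nonnegative coefficients. The denominator does not vanish at $-1$, so the realization is minimal of order 19.

The policy of [16] is $u_k=-\tilde K_Py_k-\tilde K_D(y_{k+1}-y_k)/\tau-\tilde K_I\sum_{j<k}y_j$, and its cost is a positive combination of $\mathbb E\sum y_k^2$ and $\mathbb E\sum u_k^2$. Identify $\tilde K$ with $K$ through the linear bijection

$$\tilde K_D(z-1)^2/\tau+\tilde K_P(z-1)+\tilde K_I=K_D(z-1)^2+K_P(z^2-1)+K_I(z+1)^2.$$

The closed-loop characteristic polynomial is then proportional to $(z+1)^{20}p_K\big(\frac{z-1}{z+1}\big)$. Its leading coefficient $p_K(1)$ is positive on the closure of $\mathcal K$, so the loop is well posed there. The two stabilizing sets coincide.

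A nonzero imaginary zero of $p_K$ gives a closed-loop eigenvalue $\zeta\ne1$ on the unit circle. This mode is observable from $y$. Indeed, an eigenvector producing $y\equiv0$ has zero integrator component, hence $u\equiv0$, which contradicts observability of $(C,A)$. The mode is also excited, because the initial states $(x_0,0)$ and their one-step images span the augmented state space. Thus the cost is infinite at these points.

The discrete-time cost is a sum of nonnegative continuous functions of $(\varepsilon,K)$, so it is lower semicontinuous, and it is smooth at stabilizing points. The preceding argument therefore applies to it unchanged. ∎
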